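# Optimal data-driven priors and the likelihood ratio statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martin and Walker showed that a data-driven prior yields a posterior concentration rate if it satisfies a local and a global condition. What is the best rate at which some prior satisfies both? We answer this for every convex model of densities, with no entropy, smoothness or boundedness assumption. With the local condition measured in mean, the best squared rate is $W_n/n$, up to constant factors and an additive $1/n$, where $W_n$ is the worst-case expected log-likelihood ratio statistic. The maximum likelihood estimator always converges at least this fast, so in convex models the two conditions cannot certify an improvement on the prior's center. An in-probability version shows that a likelihood ratio confidence region with uniform coverage must have small Hellinger diameter. The proofs rest on a new inequality that bounds mutual information by $W_n$. Examples show that neither convexity nor uniformity can be dropped.

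## 1 Introduction

A prior centered at an estimator does not have to guess where the truth lies. Martin and Walker (2019) built a general theory on this observation. Their local condition asks that the empirical prior put enough mass where the likelihood is nearly maximal. Their global condition limits how much the prior density varies from sample to sample. Together the two give a posterior concentration rate. In that paper and its sequels (e.g., Martin, 2019; Tang and Martin, 2023), the conditions are checked for priors constructed by hand.

The conditions pull in opposite directions, and neither mentions the entropy of the model or the accuracy of the center. This suggests two questions. What is the fastest rate at which *some* empirical prior satisfies both? Can it be faster than the rate of the maximum likelihood estimator (MLE)?

We answer both for independent and identically distributed (iid) data from a convex model $\mathcal P$. Such models include histograms, splines, mixtures and many shape-constrained classes. Write
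$$L_n(p)=\prod_{i=1}^np(X_i),\qquad \hat L_n=\sup_{p\in\mathcal P}L_n(p),\qquad W_n=\sup_{p\in\mathcal P}\mathsf E_p\log\frac{\hat L_n}{L_n(p)}.$$
The best rate turns out to be $(W_n/n)^{1/2}$, and the MLE attains it too. The same number bounds the local Hellinger entropy of the model and its minimax Kullback–Leibler risk.

Existing likelihood theory runs in the other direction. It assumes a bound on bracketing or empirical entropy and deduces a bound on the likelihood ratio (Birgé and Massart, 1993; Wong and Shen, 1995; van de Geer, 2000). Entropy characterizations of minimax risk usually require Kullback–Leibler divergence to be comparable to squared Hellinger distance (Yang and Barron, 1999; Jia et al., 2023), or the densities to be bounded (Shrotriya and Neykov, 2022). Compton et al. (2026) remove such restrictions for mixtures of finitely many densities.

The closest analogue of our results is for a Gaussian mean in a convex set. There the squared error of the MLE is at most twice the log-likelihood ratio, by the projection inequality, and Sudakov's minoration gives the entropy bound; see Chatterjee (2014) and Mourtada (2023) for finer results. Neither argument carries over to densities. At a given true density, the likelihood ratio can be identically one while an MLE is inconsistent (Section 4.3).

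Our argument therefore moves between true densities. Take any prior on the model and condition on some observations. By convexity, the predictive density $q$ belongs to the model. The next observations are nearly independent, and we modify them into an exact iid sample from $q$. If much remains to be learned about the parameter, a suitable mixture of posterior draws fits this sample much better than $q$ does. This forces $W_n$ to be large. Conditioning to reduce dependence is the pinning idea of Montanari (2008) and Raghavendra and Tan (2012), and the modification is a sequential coupling in the spirit of Marton (1996).

Section 2 states the results and Section 3 proves them. Section 4 gives examples, with details in the Appendix, and Section 5 concludes.

## 2 Empirical priors and the likelihood ratio

### 2.1 The local and global conditions

Let $\mathcal P$ be a convex set of densities with respect to a $\sigma$-finite measure. It may depend on $n$, so it may be a sieve. For measurability, we assume that every member is a pointwise limit of a sequence from one countable subset $\mathcal P_0$. Suprema of random variables over subsets of $\mathcal P$ are essential suprema. Let $\hat p_n\in\mathcal P$ be any estimator with $L_n(\hat p_n)\ge e^{-1}\hat L_n$.

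Write $H^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2$ and $K(p,q)=\int p\log(p/q)$. The ball $B(p,\delta)=\{q\in\mathcal P:H(p,q)\le\delta\}$ is convex. The letters $C$ and $c$ denote positive universal constants that may change between appearances, and a subscript indicates dependence on a parameter.

An *empirical prior* is a data-dependent probability measure $\Pi_n$ on $\mathcal P$, with a density $\pi_n$ relative to a data-independent $\sigma$-finite measure $\nu_n$. Its posterior is $\Pi^n(dp)\propto L_n(p)\,\Pi_n(dp)$. Put
$$\mathcal L_n(t)=\{p\in\mathcal P:L_n(p)\ge e^{-t}\hat L_n\}.$$
For $\gamma>1$, with conjugate $\gamma'=\gamma/(\gamma-1)$, define the local and global costs
$$\ell_n=\inf\{t\ge0:\Pi_n(\mathcal L_n(t))\ge e^{-t}\},\qquad G_\gamma(p^\star)=\log\int[\mathsf E_{p^\star}\pi_n(p)^\gamma]^{1/\gamma}\,\nu_n(dp).$$
Both are nonnegative. Up to the factor $\gamma'$, the global cost is Sibson's (1969) information between the sample and a draw from the prior. In this notation, the conditions of Martin and Walker for a rate $\varepsilon_n$ read as follows.

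*Condition LP1.* For some constant $A$, $\mathsf P_{p^\star}(\ell_n>An\varepsilon_n^2)\to0$.

*Condition GP1.* For some $\gamma>1$, $G_\gamma(p^\star)=O(n\varepsilon_n^2)$.

A prior must work without knowledge of $p^\star$, so we require the conditions uniformly over $\mathcal P$.

### 2.2 Bounds in mean

We first measure the local cost by its expectation. This covers the common case in which LP1 is verified by a bound valid for every data set. The smallest achievable total cost is
$$\mathcal E_{n,\gamma}=\inf_{\Pi_n}\ \sup_{p^\star\in\mathcal P}\{\mathsf E_{p^\star}\ell_n+G_\gamma(p^\star)\}.$$

**Theorem 1.** *For every convex model, every $n$ and every $\gamma>1$,*
$$\frac{W_n}{2\gamma'}\le\mathcal E_{n,\gamma}\le C_\gamma(W_n+1).$$
*If $W_n<\infty$, the upper bound is attained for all $\gamma$ simultaneously by a prior of the form*
$$\Pi_n(dp)\propto e^{-nH^2(p,\hat p_n)}\,\nu_n(dp),\tag{1}$$
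*where $\nu_n$ is a data-independent, finite, discrete measure on $\mathcal P$.*

The next result says that $W_n$ also controls the shape of the entire likelihood. Let
$$\xi_n(p^\star)=\sup_{p\in\mathcal P}\Big\{\log\frac{L_n(p)}{\hat L_n}+\frac n2H^2(p,p^\star)\Big\}.$$
Since $\int L_n\,d\Pi_n\ge e^{-2\ell_n}\hat L_n$ for every empirical prior, the definition gives
$$nH^2(\hat p_n,p^\star)\le2\xi_n+2,\qquad\int e^{nH^2(p,p^\star)/2}\,\Pi^n(dp)\le e^{\xi_n+2\ell_n}.\tag{2}$$

**Theorem 2.** *For every convex model, every $p^\star\in\mathcal P$ and every $x\ge C(W_n+1)$,*
$$\mathsf P_{p^\star}\{\xi_n(p^\star)>x\}\le e^{-cx}.$$

Thus, once one empirical prior has small total cost, the MLE is accurate and the global condition is unnecessary for every other prior. This extends to true densities outside the sieve, under the usual approximation condition.

**Corollary 1.** *Let $n\varepsilon_n^2\to\infty$ and $W_n=O(n\varepsilon_n^2)$. Suppose that some $p^\dagger\in\mathcal P$ has $K(p^\star,p^\dagger)\le\varepsilon_n^2$ and $\int p^\star\log^2(p^\star/p^\dagger)\le\varepsilon_n^2$. Then $H(\hat p_n,p^\star)=O_P(\varepsilon_n)$. Moreover, for every empirical prior satisfying LP1 at $p^\star$, there is an $M$ such that*
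$$\mathsf E_{p^\star}\Pi^n\{p:H(p,p^\star)>M\varepsilon_n\}\to0.$$

**Corollary 2.** *In every convex model there is an estimator $\tilde p$, based on $2n$ observations, with*
$$\sup_{p^\star\in\mathcal P}\mathsf E_{p^\star}K(p^\star,\tilde p)\le C(W_n+1)/n.$$

### 2.3 Bounds in probability

Condition LP1 itself controls only a quantile of $\ell_n$. The matching property of the model is that $\mathcal L_n(k)$ is a confidence region with uniform coverage.

**Theorem 3.** *(i) If $\mathsf P_{p^\star}(\ell_n>t)\le\eta$ and $G_\gamma(p^\star)\le t$, then*
$$\mathsf P_{p^\star}\{p^\star\notin\mathcal L_n(4\gamma't)\}\le\eta+e^{-t}.$$

*(ii) There is a universal $\eta_0>0$ with the following property. Let $\mathcal P$ be convex, $k\ge1+\log n$ and $\eta\le\eta_0$, and suppose that $\mathsf P_p\{p\notin\mathcal L_n(k)\}\le\eta$ for every $p\in\mathcal P$. Then, for all $p^\star\in\mathcal P$,*
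$$\mathsf P_{p^\star}\{\xi_n(p^\star)>x\}\le4\eta+e^{-cx},\qquad x\ge Ck.$$
*In addition, one empirical prior satisfies, for all $p^\star\in\mathcal P$, $\gamma>1$ and $t>0$,*
$$G_\gamma(p^\star)\le C_\gamma k,\qquad\mathsf P_{p^\star}(\ell_n>t)\le4\eta+Ck/t.$$

*Remark 1.* By part (ii), coverage forces small size. If $\mathcal L_n(k)$ covers uniformly, then its Hellinger diameter is at most $C(k/n)^{1/2}$ with probability at least $1-4\eta-e^{-k}$.

*Remark 2.* Let $n\varepsilon_n^2\ge\log n$. If LP1 and GP1 hold uniformly, then $\mathcal L_n(An\varepsilon_n^2)$ has uniform coverage tending to one for some $A$. Conversely, such coverage yields a prior satisfying GP1 at rate $\varepsilon_n$ and LP1 at rate $M_n\varepsilon_n$, for every $M_n\to\infty$. It also implies that the MLE, and every posterior whose prior satisfies LP1 at rate $\varepsilon_n$, converges at rate $\varepsilon_n$.

### 2.4 An information inequality

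All three theorems depend on the next one. For convex $\mathcal C\subseteq\mathcal P$, let $W(\mathcal C)$ denote $W_n$ computed for the model $\mathcal C$. Let $\Gamma(\mathcal C)$ be the supremum of the mutual information $I(P;X^n)$ over finitely supported priors on $\mathcal C$, where $X_1,\dots,X_n$ are iid from the random density $P$.

**Theorem 4.** *If $\mathcal C$ is convex and has Hellinger diameter at most $\delta$, then for every $\tau>0$,*
$$\Gamma(\mathcal C)\le\tau n\delta^2+C_\tau W(\mathcal C).$$

With bounded likelihood ratios, a bound of order $n\delta^2$ is immediate. Here the ratios are unrestricted and the coefficient $\tau$ is arbitrarily small. Both features are needed below.

## 3 Proofs

Put $\psi_{p,q}=(p-q)/(p+q)$ and $\Delta(p,q)=\int(p-q)^2/(p+q)$, with $0/0=0$. We use the standard facts that $\Delta^{1/2}$ is a metric (Le Cam's distance), that $2H^2\le K$, and that
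$$2H^2\le\Delta\le4H^2,\qquad\int\psi_{p,q}\,q=-\tfrac12\Delta(p,q),\qquad\log\frac{2p}{p+q}\le\psi_{p,q}\le\log\frac{p+q}{2q}.\tag{3}$$

### 3.1 Proof of Theorem 4

Fix a finitely supported prior on $\mathcal C$. Draw $P$ from it, and then draw $X_1,X_2,\dots$ iid from $P$. Set
$$q_j=\mathsf E(P\mid X^j)\in\mathcal C,\qquad\kappa_j=\mathsf EK(P,q_j).$$
The chain rule gives $I:=I(P;X^n)=\sum_{j=0}^{n-1}\kappa_j<\infty$. For $i\ge j$ we have $\mathsf EK(q_i,q_j)=\kappa_j-\kappa_i$, so $\kappa_j$ is nonincreasing. Abbreviate $W=W(\mathcal C)$ and $T=n\delta^2+I$.

The drift of the predictive density is measured by
$$v_{ij}=\frac{q_i-q_j}{\max(q_i,q_j)},\qquad b_j(h)=\max_{j\le i\le j+h}\mathsf E\int|P-q_j|\,|v_{ij}|.$$

**Lemma 1.** *For $0\le h\le n$, we have $b_j(h)\le8\delta^2$ and $\sum_{j<n}b_j(h)\le12(h/n)^{1/4}T$.*

*Proof.* If $h<1$ then $b_j(h)=0$, so we may assume that $h$ is a positive integer. Conditioning on $X^i$ gives
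$$\mathsf E\int(P+q_j)v_{ij}^2=\mathsf E\int(q_i+q_j)v_{ij}^2\le16\,\mathsf EH^2(q_i,q_j).$$
By Cauchy–Schwarz and $\Delta(P,q_j)\le4\delta^2$,
$$b_j(h)\le8\delta\min(\delta^2,\kappa_j-\kappa_{j+h})^{1/2}.$$
Let $J=\lceil\sqrt{hn}\rceil$. Since $\kappa_J\le I/J$, telescoping gives
$$\sum_{j<n}\min(\delta^2,\kappa_j-\kappa_{j+h})\le J\delta^2+h\kappa_J\le2(h/n)^{1/2}T.$$
Now apply Cauchy–Schwarz to the sum over $j$. ∎

The next lemma constructs an exact sample from $q_j$ that remains correlated with $P$.

**Lemma 2.** *Fix $j$ and write $q=q_j$. There are variables $Y_1,Y_2,\dots$, iid from $q$ given $X^j$, such that the following hold whenever $m-1\le h$.*

*(a) For $t\ge\log2$,*
$$\mathsf P\{P(Y_m)>e^tq(Y_m)\}\ge\tfrac12\beta_j(t)-b_j(h),\qquad\text{where }\beta_j(t)=\mathsf E\int_{P>e^tq}P.$$

*(b) Let $F$ be a bounded function determined by $(P,q)$. Suppose that $F$ has the sign of $P-q$, that $|\psi_{P,q}|\le|F|\le|P-q|/q$, and that $\int Fq\le0$. Then*
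$$\mathsf EF(Y_m)\ge\tfrac32\mathsf E\int Fq+\tfrac12\mathsf E\Delta(P,q)-b_j(h),\qquad\mathsf EF(Y_m)^2\le\tfrac32\mathsf E\int F^2(P+q).$$

*Proof.* Put $i=j+m-1$, $v=v_{ij}$ and $a=1-v_+$. Then $0\le a\le1$, $aq_i\le q$ and $a(q_i-q)=qv$.

Using fresh randomness, set $Y_m=X_{i+1}$ with probability $a(X_{i+1})/2$. Distribute the remaining probability according to the subdensity
$$q-\tfrac12aq_i-\tfrac12q\Big\{a(X_{i+1})-\int aq_i\Big\},$$
which is nonnegative and has the right mass. Given $(P,X^i,Y^{m-1})$, the density of $Y_m$ is
$$\rho=\alpha q+\tfrac12a(P-q_i),\qquad\alpha=1-\tfrac12\int a(P-q_i)\in[\tfrac12,\tfrac32].$$
The earlier $Y$'s depend only on $X^i$ and independent randomness. Hence $\mathsf E(P\mid X^i,Y^{m-1})=q_i$, and $Y_m$ has density $q$ given $(X^i,Y^{m-1})$. This proves that the $Y$'s are iid from $q$ given $X^j$.

We have $\frac12aP\le\rho\le\frac32(P+q)$. On $\{P>e^tq\}$, also $P\le2|P-q|$, so $\rho\ge\frac12P-|P-q||v|$ there. This gives (a), and the upper bound on $\rho$ gives the second claim in (b). For the first claim, write
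$$\int F\rho=\alpha\int Fq+\tfrac12\int aF(P-q)-\tfrac12\int Fqv.$$
The middle integral is at least $\int a\psi_{P,q}(P-q)\ge\Delta(P,q)-\int|P-q||v|$. The last integral is at most $\int|P-q||v|$. ∎

*Proof of Theorem 4.* We treat large and moderate likelihood ratios separately.

*Step 1: large ratios.* Fix $t_0\ge16$, and let $t$ range over the levels $t_0,2t_0,4t_0,\dots$. Fix $j$ and condition on $X^j$.

For each $t$, divide $\{1,\dots,n\}$ into at most $2e^{t/2}$ blocks of length at most $\lceil ne^{-t/2}\rceil$. Fill block $l$ using an independent copy of the construction in Lemma 2, and call its density $P_{t,l}$. For each $t$, the resulting sample $Y^n$ is iid from $q$. We can therefore use the same $Y^n$ at every level, drawing the families $(P_{t,l})_l$ from their conditional laws given $Y^n$.

Define
$$\tilde p=q+\sum_{t,l}e^{-3t/4}(P_{t,l}-q),\qquad r=\tilde p/q.$$
The total weight $u=\sum_{t,l}e^{-3t/4}$ is at most $4e^{-t_0/4}\le\frac12$. So $\tilde p$ lies in the convex hull of the prior's support, and $\mathsf E\sum_m\log r(Y_m)\le W$. We bound this sum from below using
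$$\log r\ge(1-1/r)+(\log r-1)_+.$$

For the first term, note that $r$ is a convex combination of $1$ and the functions $(P_{t,l}+q)/(2q)$. Concavity gives
$$1-1/r\ge\sum_{t,l}2e^{-3t/4}\psi_{P_{t,l},q}.$$
Each $\mathsf E\psi_{P_{t,l},q}(Y_m)$ is at least $-11\delta^2$. This follows from Lemmas 1 and 2(b) if $m$ is in block $l$, and from independence and (3) otherwise. Thus $\mathsf E\{1-1/r(Y_m)\}\ge-22u\delta^2$.

For the second term, call $m$ a *hit* at level $t$ if the density of its own block satisfies $P_{t,l}(Y_m)>e^tq(Y_m)$. A hit implies $\log r(Y_m)-1\ge t/4-1\ge t/8$. Since the levels double,
$$(\log r(Y_m)-1)_+\ge\frac1{16}\sum_tt\,1\{m\text{ is a hit at level }t\}.$$
Lemma 2(a) now yields
$$W\ge-22un\delta^2+\frac n{16}\sum_tt\Big\{\tfrac12\beta_j(t)-b_j(ne^{-t/2})\Big\}.$$
Average over $j<n$ and apply Lemma 1 to obtain
$$\sum_{j<n}\sum_tt\beta_j(t)\le32W+\omega T,\qquad\omega=C\sum_tte^{-t/8}.$$
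Note that $\omega\to0$ as $t_0\to\infty$.

Write $K(P,q)=\int\{P\log(P/q)-P+q\}$. Where $P\le e^{t_0}q$, the integrand is at most $(P-q)^2/q\le2e^{t_0}(P-q)^2/(P+q)$. Where $e^t<P/q\le e^{2t}$, it is at most $2tP$. Therefore
$$I\le2e^{t_0}D+64W+2\omega T,\qquad D=\sum_{j<n}\mathsf E\Delta(P,q_j).\tag{4}$$

*Step 2: moderate ratios.* Fix $\theta\in(0,1)$, $A\ge e^2$ and $s\in(0,\frac12]$. Take the first $g=\lceil\theta n\rceil$ variables from Lemma 2, and complete the sample with $n-g$ independent draws from $q$. Let $F=\min(P/q-1,A)$. The density $q+s(P-q)$ belongs to $\mathcal C$, and its log-ratio to $q$ is at least $sF-s^2F^2$.

The function $F$ meets the requirements of Lemma 2(b). Also $|F|\le2A|\psi_{P,q}|$, so $\mathsf EF(Y_m)^2\le24A^2\delta^2$ for every $m$. Since $z\log z-z+1\ge\frac12z\log A$ for $z\ge A$,
$$-\int Fq\le\int_{P>Aq}P\le\frac{2K(P,q)}{\log A}.$$
It follows that
$$W\ge sg\Big\{\tfrac12\mathsf E\Delta(P,q_j)-b_j(\theta n)\Big\}-\frac{3sn\kappa_j}{\log A}-24s^2A^2n\delta^2.$$
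Summing over $j<n$ and using Lemma 1,
$$D\le\Big(24\theta^{1/4}+\frac6{\theta\log A}+\frac{48sA^2}\theta\Big)T+\frac{2W}{s\theta}.\tag{5}$$

Choose $t_0$, $\theta$, $A$ and $s$, in that order, so that (4) and (5) give
$$I\le\frac\tau{1+\tau}T+C_\tau W.$$
Since $T=n\delta^2+I$ is finite, rearranging proves the theorem. ∎

### 3.2 Proof of Theorem 2

We first convert information into a covering bound.

**Lemma 3.** *If $r>0$ and $nr^2\ge4\Gamma(\mathcal C)$, then $\mathcal C$ is covered by at most $4e^{2\Gamma(\mathcal C)}$ Hellinger balls of radius $r$ with centers in $\mathcal C$.*

*Proof.* Put the uniform prior on $N$ points of $\mathcal C$ whose pairwise distances exceed $r$. Then
$$\mathsf EH^2(P,q_n)\le\kappa_n/2\le\Gamma(\mathcal C)/(2n)\le r^2/8.$$
So the point nearest to $q_n$ equals $P$ with probability at least $\frac12$. Fano's inequality gives $\frac12\log N\le\Gamma(\mathcal C)+\log2$. A maximal separated set is the required cover. ∎

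Theorem 2 is a special case of the following local statement, because $W(\mathcal C)\le W_n$ for every convex $\mathcal C\subseteq\mathcal P$.

**Lemma 4.** *There is a universal $\tau_*>0$ such that the following holds for $p^\star\in\mathcal P$ and $x\ge C$. If $W(B(p^\star,\delta))\le\tau_*n\delta^2$ whenever $n\delta^2\ge x$, then $\mathsf P_{p^\star}\{\xi_n(p^\star)>x\}\le e^{-cx}$.*

*Proof.* As in van de Geer (2000), we compare $p$ with $\bar p=(p+p^\star)/2\in\mathcal P$. By (3),
$$\log\frac{L_n(p)}{\hat L_n}\le S(p):=\sum_i\psi_{p,p^\star}(X_i),\qquad\mathsf ES(p)=-\frac n2\Delta(p,p^\star)\le-nH^2(p,p^\star).$$

Fix $\sigma=1/2000$ and $B=B(p^\star,\delta)$, where $n\delta^2\ge x$. If $\tau_*\le\sigma$ is small enough, Theorem 4 gives $\Gamma(B)\le\sigma^2n\delta^2/4$. By Lemma 3, $B\cap\mathcal P_0$ splits into at most $4e^{\sigma^2n\delta^2/2}$ cells, each within distance $\sigma\delta$ of a center $q\in B$. Fix one cell. In the following calculation, suprema are over $p$ in this cell.

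Set $\bar q=(q+p^\star)/2$, $w=p^\star/\bar q\in[0,2]$ and $h_p=\psi_{\bar p,\bar q}$. The inequality $1-1/z\le2(z-1)/(z+1)$ gives
$$\psi_{p,p^\star}-\psi_{q,p^\star}=w(1-\bar q/\bar p)\le2wh_p.\tag{6}$$

We turn $X^n$ into a sample from $\bar q$. Keep $X_i$ with probability $w(X_i)/4\le\frac12$. Otherwise, replace it by a draw from the density proportional to $(1-w^2/4)\bar q$, whose normalizing constant is at least $\frac12$. The resulting $Y_i$ are iid from $\bar q$. Since $\bar q$ and $(\bar p+\bar q)/2$ lie in $B$, (3) implies
$$\mathsf E\sup_p\sum_ih_p(Y_i)\le W(B).$$

The replacement draws contribute little. Indeed, $|\int h_p\bar q|\le2\sigma^2\delta^2$ and $\int h_p^2\bar q\le4\sigma^2\delta^2$, while $\int(1-w)^2\bar q=\frac12\Delta(q,p^\star)\le2\delta^2$. Hence
$$\Big|\int h_p(1-w^2/4)\bar q\Big|\le\frac34\Big|\int h_p\bar q\Big|+\frac34\int|h_p||1-w|\bar q\le4\sigma\delta^2.$$
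Jensen's inequality, conditionally on $X^n$, gives
$$\tfrac14\,\mathsf E\sup_p\sum_i(wh_p)(X_i)\le W(B)+8\sigma n\delta^2.$$
The triangle inequality for $\Delta^{1/2}$ gives $|\mathsf ES(p)-\mathsf ES(q)|\le4\sigma n\delta^2$. Together with (6), these bounds show that $Z=\sup_p\{S(p)-\mathsf ES(p)\}$ satisfies
$$\mathsf EZ\le8W(B)+68\sigma n\delta^2\le76\sigma n\delta^2.$$

We now use Bousquet's (2002) inequality. For the supremum $Z$ of iid sums over a countable class of centered functions, bounded by $2$ and with variances at most $V$, it implies
$$\mathsf P\{Z>2\mathsf EZ+(2nVy)^{1/2}+3y\}\le e^{-y}.$$
Take $V=4\delta^2$ and $y=\sigma^2n\delta^2$, and sum over the cells. With probability at least $1-4e^{-\sigma^2n\delta^2/2}$,
$$S(p)\le n\delta^2/8-nH^2(p,p^\star)\qquad\text{for all }p\in B\cap\mathcal P_0.$$

Apply this with $n\delta^2=4^ix$ for $i\ge0$, using for each $p$ the smallest ball that contains it. Outside an event of probability at most $e^{-cx}$, we get $S(p)\le x-\frac n2H^2(p,p^\star)$ on $\mathcal P_0$. Pointwise limits and Scheffé's lemma extend the bound to $\mathcal P$. ∎

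*Proof of Corollary 1.* By Chebyshev's inequality, $L_n(p^\star)\le e^{2n\varepsilon_n^2}L_n(p^\dagger)$ with $\mathsf P_{p^\star}$-probability tending to one. Thus $\mathsf P_{p^\star}(E)\le o(1)+e^{2n\varepsilon_n^2}\mathsf P_{p^\dagger}(E)$ for all events $E$. By Theorem 2, $\xi_n(p^\dagger)$ is at most a constant multiple of $n\varepsilon_n^2$ with $\mathsf P_{p^\star}$-probability tending to one. Now use (2) at $p^\dagger$, Markov's inequality, and $H(p^\star,p^\dagger)\le\varepsilon_n$. ∎

### 3.3 Proof of Theorem 1

*Lower bound.* This part uses the Hölder argument of Martin and Walker and does not need convexity. Let
$$U=\int\{L_n(p)/L_n(p^\star)\}^{1/\gamma'}\,\Pi_n(dp).$$
Fubini's theorem and Hölder's inequality give $\mathsf EU\le e^{G_\gamma(p^\star)}$. Restricting the integral to $\mathcal L_n(t)$ and letting $t\downarrow\ell_n$ gives
$$\log\frac{\hat L_n}{L_n(p^\star)}\le\gamma'(2\ell_n+\log U).\tag{7}$$
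Take expectations and apply Jensen's inequality.

For the upper bound we need a good fixed prior on each small ball. Write $p^n$ for the joint density of the sample.

**Lemma 5.** *If $\Gamma=\Gamma(\mathcal C)<\infty$, there is a discrete prior $\Lambda$ on $\mathcal C$ whose marginal $\bar m=\int p^n\Lambda(dp)$ satisfies $K(p^n,\bar m)\le2\Gamma+\log12$ for all $p\in\mathcal C$.*

*Proof.* We use the capacity theorem of Kemperman (1974). It provides a density $m$ with $K(p^n,m)\le\Gamma$ for all $p\in\mathcal C$, which is an $L_1$ limit of finite mixtures of the densities $p^n$. Choose such mixtures with $\|m_i-m\|_1\le4^{-i}$, and put $\bar m=\sum_{i\ge1}2^{-i}m_i$.

If $m/\bar m>2^{i+1}$, then $m_i<m/2$, an event of $m$-probability at most $2\cdot4^{-i}$. Hence $\int m^2/\bar m\le12$. The variational formula for relative entropy gives $\int p^n\log(m/\bar m)\le\Gamma+\log12$, and adding $K(p^n,m)$ completes the proof. ∎

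*The base measure.* Let $k=W_n+1<\infty$ and $nr^2=C_0k$, with $C_0$ a large universal constant. By Theorem 4 and Lemma 3, for every $\tau>0$, a ball of radius $\delta\ge r$ is covered by at most $\exp(\tau n\delta^2+C_\tau k)$ balls of radius $\delta/2$.

Let $\mathcal N\subseteq\mathcal P$ be a maximal set with pairwise distances exceeding $2r$. Repeated halving shows that, for $p\in\mathcal P$ and $\delta\ge r$,
$$\log|\mathcal N\cap B(p,\delta)|\le2\tau n\delta^2+C_\tau k\{1+\log_2(\delta/r)\}\le3\tau n\delta^2+C'_\tau k.$$
In particular, $\mathcal N$ is finite. Given $s>0$, take $\tau=s/6$ and sum over unit intervals of $nH^2$. This gives $\sum_{q\in\mathcal N}e^{-snH^2(q,p)}\le e^{C_sk}$.

For $q\in\mathcal N$, Theorem 4 and Lemma 5 provide a prior $\Lambda_q$ on $B(q,2r)$, with marginal $m_q$, such that
$$K(p^n,m_q)\le Ck\qquad\text{for all }p\in B(q,2r).\tag{8}$$
These balls cover $\mathcal P$. Put $\nu_n=\sum_{q\in\mathcal N}\Lambda_q$. By the triangle inequality, for every $p\in\mathcal P$ and $s>0$,
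$$e^{-16snr^2}\le\int e^{-snH^2(p',p)}\,\nu_n(dp')\le e^{C_sk}.\tag{9}$$
Define $\Pi_n$ by (1). Its normalizing constant lies between $e^{-Ck}$ and $e^{Ck}$.

*Global cost.* By Theorem 2 and (2), there is a universal $c_1\in(0,1]$ with
$$\mathsf E\,e^{c_1nH^2(\hat p_n,p^\star)}\le e^{Ck}.\tag{10}$$
Since $\gamma\ge c_1$ and $H^2(p,\hat p_n)\ge\frac12H^2(p,p^\star)-H^2(\hat p_n,p^\star)$,
$$\mathsf E\pi_n(p)^\gamma\le e^{C\gamma k}\,\mathsf Ee^{-c_1nH^2(p,\hat p_n)}\le e^{C'\gamma k}e^{-c_1nH^2(p,p^\star)/2}.$$
Applying (9) with $s=c_1/(2\gamma)$ gives $G_\gamma(p^\star)\le C_\gamma k$.

*Local cost.* Choose a nonrandom $q\in\mathcal N$ with $p^\star\in B(q,2r)$. Then, as measures,
$$\Pi_n\ge e^{-Ck-2nH^2(\hat p_n,p^\star)}\Lambda_q.\tag{11}$$
Let $V_n=\log(\hat L_n/\int L_n\,d\Pi_n)$. By (8), (10) and (11),
$$\mathsf EV_n\le W_n+K(p^{\star n},m_q)+Ck+2n\,\mathsf EH^2(\hat p_n,p^\star)\le Ck.$$
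Finally, $e^{-V_n}\le\Pi_n(\mathcal L_n(t))+e^{-t}$ for all $t$. Taking $t=V_n+\log2$ shows that $\ell_n\le V_n+\log2$. ∎

*Proof of Corollary 2.* Build $\Pi_n$ from the first $n$ observations and update it sequentially with the next $n$. Following Yang and Barron (1999), let $\tilde p$ be the average of the $n$ predictive densities. Convexity and the chain rule give
$$n\,\mathsf EK(p^\star,\tilde p)\le\mathsf EK\Big(p^{\star n},\int p^n\,\Pi_n(dp)\Big).$$
The right side is at most $Ck$ by (8), (10) and (11). ∎

### 3.4 Proof of Theorem 3

Part (i) follows from (7), because $\log U\le2t$ with probability at least $1-e^{-t}$. For part (ii), we remove a rare set of sample points and show that what remains has $W_n\le Ck$.

*Step 1: the rare set.* Let $f=\sup_{p\in\mathcal P}p$. Comparing $q$ with $(1-1/n)q+p/n$ shows that
$$\frac{\hat L_n}{L_n(q)}\ge\frac{f(X_i)}{e\,n\,q(X_i)}\qquad\text{for every }i.$$
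So if $q\in\mathcal L_n(k)$, every observation lies in $E_q=\{f\le e^{2k}q\}$. The coverage assumption then gives $\int_{E_q^c}q\le2\eta/n$. Also $\int_{E_q}f\le e^{2k}$.

The set of functions $0\le\varphi\le1$ with $\int\varphi f\le e^{2k}$ is convex and weak-star compact in $L_\infty$. Since $\mathcal P$ is convex, the minimax theorem gives a single such $\varphi$ with $\int(1-\varphi)q\le2\eta/n$ for all $q\in\mathcal P$. The set $E=\{\varphi\ge\frac12\}$ therefore satisfies
$$\sup_{q\in\mathcal P}\int_{E^c}q\le4\eta/n,\qquad\int_Ef\le2e^{2k}.$$

Merge $E^c$ into one point to obtain a convex model $\mathcal P'$, whose envelope $f'$ has integral at most $3e^{2k}$. Squared Hellinger distances change by at most $4\eta/n$. With probability at least $1-4\eta$, the sample avoids $E^c$ and the two likelihood functions coincide. In particular, the coverage in $\mathcal P'$ is at least $1-5\eta$.

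It suffices to prove that $W(\mathcal P')\le Ck$. Theorems 1 and 2 then apply to $\mathcal P'$, and their conclusions transfer to $\mathcal P$ with the extra probability $4\eta$. To transfer the prior, replace each atom by a fixed preimage in $\mathcal P$, which leaves the global cost unchanged.

*Step 2: a second moment.* Work in $\mathcal P'$. Let $\mathcal C$ be convex with diameter at most $2\delta$, and sample from $q\in\mathcal C$. Put
$$Z_m=\sup_{p\in\mathcal C}\sum_{i\le m}\log\frac pq(X_i),\qquad M=\max_{m\le n}Z_m,\qquad J=\max_{i\le n}\log\frac{f'}q(X_i).$$
Markov's inequality gives $\mathsf P(J>y)\le3ne^{2k-y}$, so $\|J\|_2\le Ck$. Also $0\le M\le nJ$, so $\mathsf EM^2<\infty$.

Let $s_0=2(k+16n\delta^2+1)$. At the first $m$ with $Z_m>s_0$, choose a $p$ whose sum exceeds $s_0$. The midpoint $(p+q)/2$ has log-likelihood ratio above $s_0/2$ on the first $m$ observations. On the remaining ones, its log-likelihood ratio is at least $\sum_{i>m}\psi_{p,q}(X_i)$. This sum has conditional mean at least $-8n\delta^2$ and variance at most $16n\delta^2$. By Chebyshev's inequality, it is at least $-16n\delta^2-1$ with probability at least $\frac12$, and then coverage fails. Hence $\mathsf P(M>s_0)\le10\eta$.

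The supremum defining $Z_m$ is subadditive over disjoint sets of observations. Stopping at the first crossing of $s$, as in the Hoffmann-Jørgensen inequality, therefore gives
$$\mathsf P(M>3s)\le\mathsf P(M>s)^2+\mathsf P(J>s).$$
Integrating against $2s\,ds$ yields $\mathsf EM^2/9\le s_0^2+10\eta\,\mathsf EM^2+\mathsf EJ^2$. For small $\eta_0$, it follows that
$$\|Z_n\|_2\le C(k+n\delta^2).\tag{12}$$

*Step 3: the mean.* Since $\mathsf P(Z_n>k)\le5\eta$, Cauchy–Schwarz and (12) give
$$W(\mathcal C)\le k+C\sqrt\eta\,(k+n\delta^2).$$
For small enough $\eta_0$, Lemma 4 therefore applies in $\mathcal P'$ for all $x\ge x_0=Ck$. On $\{\xi_n(p^\star)\le x\}$, the supremum of the likelihood equals its supremum over the ball $B(p^\star,\delta)$ with $n\delta^2=2x+2$. Split according to the dyadic size of $\xi_n$ and use (12) again:
$$\mathsf E\log\frac{\hat L_n}{L_n(p^\star)}\le Cx_0+\sum_{i\ge1}C2^ix_0\,e^{-c2^ix_0}\le Ck.\qquad∎$$

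## 4 Examples

### 4.1 Histograms and mixtures with known components

For histograms with $S$ bins, Martin and Walker verify their conditions with $n\varepsilon_n^2$ of order $S\log n$. The logarithm can be removed, and the bins can be replaced by arbitrary densities.

**Proposition 1.** *If $\mathcal P$ is convex and has dimension $d$ as a subset of $L_1$, then $W_n\le8d$ for every $n$.*

**Proposition 2.** *Let $\mathcal P$ consist of the mixtures of $S\ge2$ given densities, and let $\hat\omega$ be an MLE of the weights. If $\lambda\ge n$, the empirical prior $\mathsf{Dir}(1+\lambda\hat\omega_1,\dots,1+\lambda\hat\omega_S)$ has $\ell_n\le2S$.*

*Proof.* See the Appendix. ∎

By Corollary 1, this Dirichlet prior gives the rate $(S/n)^{1/2}$ whenever the approximation error is of that order. For a $\beta$-Hölder density on $[0,1]$, bounded away from zero and with $\beta\le1$, the histogram approximation error is of order $S^{-\beta}$. Taking $S\asymp n^{1/(2\beta+1)}$ gives exactly $n^{-\beta/(2\beta+1)}$.

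Corollary 2 gives Kullback–Leibler risk $O(d/n)$ for every convex model of dimension $d\ge1$. For finite mixtures, optimal rates without ratio conditions are due to Compton et al. (2026). Like their entropy bound, the proof of Proposition 1 compares the volumes of contracted copies of a convex set.

### 4.2 A model in which the conditions are conservative

Let $\mathcal P$ consist of the histograms on $[0,1]$ with $2n$ equal bins and heights in $[1-\rho,1+\rho]$, where $0<\rho\le\frac12$. Clearly $W_n\le n\log\{(1+\rho)/(1-\rho)\}$.

For a lower bound, sample from the uniform density and group the bins into $n$ pairs. On average, at least $n/e$ pairs contain exactly one observation. In each of these, raise the occupied bin and lower the empty one. This shows that $W_n\ge(n/e)\log(1+\rho)$.

Thus $W_n\asymp n\rho$, and every empirical prior has total cost at least of order $n\rho$. The best rate that can be certified in this way is no faster than $\rho^{1/2}$, although the whole model has Hellinger diameter $O(\rho)$. In particular, the bound on the MLE's error in terms of $W_n$ cannot be reversed.

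### 4.3 Convexity and uniformity are needed

*Theorem 1 needs convexity.* Take the uniform distributions on the $N$-element subsets of $\{1,\dots,2N\}$, with $N=n^2$. All positive likelihoods are equal, so $W_n=0$. But the sample reveals a vanishing fraction of the support, so no estimator is uniformly consistent. By Martin and Walker's theorem, their conditions cannot hold uniformly at any vanishing rate.

*Without convexity, the conditions can hold while the MLE fails.* Let $N\ge n\ge2$, and let $p_0$ be uniform on $\{1,\dots,2N\}$. For each $N$-element subset $A$, let $p_A$ equal $(1+1/n)p_0$ on $A$ and put its remaining mass on a new point $z_A$. Use the empirical prior concentrated at $p_A$ if $z_A$ is observed, and at $p_0$ otherwise. With counting measure as $\nu_n$, it has $\ell_n\le1$ and $G_\gamma\le\log2$. Yet under $p_0$, every MLE is some $p_A$, and $H^2(p_A,p_0)\ge\frac14$.

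*Theorem 2 needs the supremum in $W_n$.* Take the convex model of distributions on $\{0,1,\dots,N\}$ with $p(x)\le1/N$ for $x\ge1$. If $p^\star$ is uniform on $\{1,\dots,N\}$, then $\hat L_n=L_n(p^\star)$ always. One MLE moves the mass of every unobserved point to $0$, and its squared Hellinger error is at least $1-n/N$.

## 5 Conclusion

In a convex model, the best balance between the local and global prior conditions is determined by the likelihood ratio statistic. A prior of Gaussian shape around the MLE attains it, relative to a suitable base measure. The same statistic controls the error of the MLE, the diameter of likelihood regions and the Kullback–Leibler risk.

The base measure is an existence result, and the constants are far from optimal. The in-probability converse assumes $k\ge1+\log n$ and loses an arbitrarily slowly growing factor in LP1. Finally, we have treated one sieve at a time. Martin and Walker's adaptive theorem also requires a global bound for sieves far from the truth, and the optimal cost in that setting remains open.

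## Appendix A: Details for the examples

### A.1 Proof of Proposition 1

Assume $d\ge1$, and let $dp$ denote Lebesgue measure on the affine hull of $\mathcal P$. All integrals are over $\mathcal P$. Put $\varphi(p)=nH^2(p,p^\star)$ and $Z=\int e^{-\varphi}dp$, and let $Q$ have density $e^{-\varphi}/Z$.

Since $\varphi$ is convex and vanishes at $p^\star$, contraction toward $p^\star$ gives $Z\ge s^d\int e^{-s\varphi}dp$ for $0<s<1$. By Jensen's inequality, $(1-s)\int\varphi\,dQ\le-d\log s$. Letting $s\uparrow1$ shows that $\int\varphi\,dQ\le d$.

Write $R(p)=L_n(p)/L_n(p^\star)$, $\hat R=\sup_pR(p)$ and $\bar p=(p+p^\star)/2$. For any $p_1\in\mathcal P$, the map $p\mapsto(p_1+\bar p)/2$ sends $\mathcal P$ into itself and has Jacobian $4^{-d}$. Use the concavity of $\log R$, take the supremum over $p_1$, and note that $dp\ge Z\,dQ$. This gives
$$\int R(p)^{1/2}dp\ge4^{-d}\hat R^{1/4}Z\int R(\bar p)^{1/4}\,Q(dp).$$
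The left side has expectation $\int\{1-H^2(p,p^\star)\}^ndp\le Z$. By (3), $\mathsf E\log R(\bar p)\ge-2\varphi(p)$. Take logarithms and expectations, and apply Jensen's inequality on both sides:
$$0\ge-d\log4+\tfrac14\mathsf E\log\hat R-\tfrac12d.$$
Hence $\mathsf E\log\hat R\le(4\log4+2)d\le8d$. ∎

### A.2 Proof of Proposition 2

At the MLE, the posterior probabilities of component $s$, summed over the observations, equal $n\hat\omega_s$. Jensen's inequality, as in the EM algorithm, gives
$$0\le\log\frac{L_n(\hat\omega)}{L_n(\omega)}\le n\sum_{s:\hat\omega_s>0}\hat\omega_s\log\frac{\hat\omega_s}{\omega_s}.$$
When $\hat\omega_s>0$, the prior mean of $\hat\omega_s/\omega_s$ is $1+(S-1)/\lambda$. So the prior mean of the right side is at most $n(S-1)/\lambda\le S$. By Markov's inequality, $\Pi_n(\mathcal L_n(2S))\ge\frac12\ge e^{-2S}$. ∎

## References

Birgé, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields*, 97:113–150.

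Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris*, 334:495–500.

Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.*, 42:2340–2381.

Compton, S., Lugosi, G., Mourtada, J., Qian, J., and Zhivotovskiy, N. (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.

Jia, Z., Polyanskiy, Y., and Wu, Y. (2023). Entropic characterization of optimal rates for learning Gaussian mixtures. arXiv:2306.12308.

Kemperman, J. H. B. (1974). On the Shannon capacity of an arbitrary channel. *Indag. Math.*, 36:101–115.

Martin, R. (2019). Empirical priors and posterior concentration rates for a monotone density. *Sankhya A*. arXiv:1706.08567.

Martin, R. and Walker, S. G. (2019). Data-driven priors and their posterior concentration rates. *Electron. J. Stat.* arXiv:1604.05734.

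Marton, K. (1996). Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Ann. Probab.*, 24:857–866.

Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 19:385–403.

Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proc. ACM–SIAM Symposium on Discrete Algorithms*.

Shrotriya, S. and Neykov, M. (2022). Revisiting Le Cam's equation: exact minimax rates over convex density classes. arXiv:2210.11436.

Sibson, R. (1969). Information radius. *Z. Wahrsch. Verw. Gebiete*, 14:149–160.

Tang, Y. and Martin, R. (2023). Empirical Bayes inference in sparse high-dimensional generalized linear models. arXiv:2303.07854.

van de Geer, S. (2000). *Empirical Processes in M-Estimation*. Cambridge University Press.

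Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.*, 23:339–362.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 27:1564–1599.
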